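# A NECESSARY AND SUFFICIENT CONDITION FOR THE BARRIER METHOD WITH APPROXIMATE LOCAL MINIMIZATION IN CONVEX OPTIMIZATION WITHOUT CONVEX REPRESENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function over a convex set described by $m$ continuous inequalities that satisfy the Slater condition. The log-barrier function with parameter $\mu$ is minimized only over a ball of radius $r$ around the iterate, and only up to an error $\varepsilon$. For each rule in a scale of rules linking $\mu$, $r$ and $\varepsilon$, we give a condition on the constraints that is necessary and sufficient for all accumulation points to be optimal for every convex objective. The rule $(\mu+\varepsilon)/r\to0$ works for nondegenerate locally Lipschitz constraints, and for real analytic constraints without any nondegeneracy. A radius proportional to $\mu$ can fail even for nondegenerate piecewise linear constraints. For global minimizers on a compact set, the optimality gap is at most $(m-1+o(1))\mu\ln(1/\mu)$ in the nondegenerate Lipschitz case, and at most $2D\mu$ for polynomial constraints whose degrees sum to $D$. The constants $m-1$ and $2$ are best possible. These results extend barrier theorems of Lasserre, of Dutta, and of Promsinchai and Petrot.

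*2020 Mathematics Subject Classification.* 90C25, 90C51, 49J52, 65K10.

*Key words and phrases.* Convex optimization, barrier function, approximate local minimizer, locally Lipschitz function, Clarke subdifferential, error bound.

## 1. Introduction and preliminaries

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in C=\{x\in\mathbb R^n: g_i(x)\ge0,\ i=1,\dots,m\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and the $g_i:\mathbb R^n\to\mathbb R$ are continuous. The set $C$ is assumed to be convex, but the $g_i$ need not be concave. We write $f^*$ for the optimal value. The *Slater condition* says that the open set $\mathcal S=\{x: g_i(x)>0\text{ for all }i\}$ is nonempty. For $\mu>0$ the *barrier function* is

$$\varphi_\mu=f+\mu b,\qquad b(x)=\begin{cases}-\sum_{i=1}^m\ln g_i(x)&\text{if }x\in\mathcal S,\\+\infty&\text{otherwise.}\end{cases}\tag{1.2}$$

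Since $e^{-b}=\prod_i\max\{g_i,0\}$, the function $b$ is lower semicontinuous on $\mathbb R^n$.

Lasserre [10] showed that, for differentiable data satisfying the Slater condition, the Karush–Kuhn–Tucker conditions characterize the solutions of (1.1) if no active constraint has zero gradient. For compact $C$ and $C^1$ data he then proved, under the same conditions, that stationary points of $\varphi_\mu$ accumulate only at solutions as $\mu\to0$ [11]. Dutta [7] extended the barrier method to nonsmooth $f$, keeping $C^1$ constraints. Durea and Strugariu [6] studied a barrier built from the geometry of $C$ instead of the $g_i$.

Optimality conditions for nonsmooth constraints were obtained by Dutta and Lalitha [8], under Clarke regularity, and by Martínez-Legaz [12]. The following condition comes from [8]. Here $\partial$ denotes the Clarke subdifferential.

**Condition NDC.** A locally Lipschitz constraint function $g_i$ satisfies **NDC** if $0\notin\partial g_i(x)$ at every $x\in C$ with $g_i(x)=0$.

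Our starting point is the theorem of Promsinchai and Petrot, which does not assume regularity.

**Theorem 1.1** ([14, Theorem 2.4]). *Let $C$ be compact and let the Slater condition hold. Suppose that each $g_i$ is locally Lipschitz, is directionally differentiable and satisfies **NDC**. If $x_\mu$ is a global minimizer of $\varphi_\mu$, then all accumulation points of $x_\mu$ as $\mu\to0$ solve (1.1).*

This theorem asks for a global minimizer of a nonconvex function. For such points the conclusion also follows from classical barrier theory, going back to Fiacco and McCormick [9], once $\mathcal S$ is known to be dense in $C$. One would prefer to use local minimizers, as in [11], but this is not possible.

**Example 1.2.** Let $m\ge2$ and $0<\delta<1/2$. For $(x,y)\in\mathbb R^2$, with $x_+=\max\{x,0\}$, put

$$f=y+\delta x,\qquad g_1=\min\{y,\,1-y,\,1-|x|\},\qquad g_2=\dots=g_m=y+x_+ .$$

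Then $C=[-1,1]\times[0,1]$, and the only solution is $(-1,0)$. The hypotheses of Theorem 1.1 hold. In particular **NDC** holds, because $g_1$ is concave with positive maximum and all Clarke subgradients of $g_2$ have second coordinate $1$.

On $\mathcal S$ we have

$$\varphi_\mu\ge\Phi_\mu:=y+\delta x-\mu\ln y-(m-1)\mu\ln(y+x_+),$$

with equality where $g_1=y$. For $x\ge0$ and $w=x+y$,

$$\Phi_\mu=[(1-\delta)y-\mu\ln y]+[\delta w-(m-1)\mu\ln w].$$

This expression has a unique minimizer $p_\mu$, given by $y=\mu/(1-\delta)$ and $w=(m-1)\mu/\delta>y$. When $w\le1/2$, the point $p_\mu$ is therefore a strict local minimizer of $\varphi_\mu$. However, $p_\mu\to(0,0)$ as $\mu\to0$.

**Remark 1.3.** The proof in [14] uses only a first-order inequality at $x_\mu$, which $p_\mu$ also satisfies. That proof therefore has a gap: in (2.9)–(2.10) of [14], an upper limit of directional derivatives along one particular sequence is identified with a Clarke derivative. The statement of Theorem 1.1 is correct, and it is a special case of Corollary 2.5 below.

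We are thus led to ask how much minimization the method needs. Let $B(x,r)$ denote the closed Euclidean ball of radius $r>0$. We call $x\in\mathcal S$ an *$(r,\varepsilon)$-minimizer* of $\varphi_\mu$ if

$$\varphi_\mu(x)\le\varphi_\mu(y)+\varepsilon\qquad\text{for all }y\in B(x,r).$$

This notion is used by Chen, Sun and Yin [3]. They bound the error of such points for a smooth Polyak–Łojasiewicz function plus a perturbation that is Lipschitz up to a bounded oscillation. That hypothesis excludes barriers.

A *gauge* is a function $h:(0,1]\to(0,\infty)$ such that $h(t)/t$ is nonincreasing and $t^Nh(t)$ is nondecreasing for some $N\ge1$. Examples are $t$, $1$ and $\ln(e/t)$. The following *inward condition* involves only the constraints.

**Condition IC($h$).** For every bounded $X\subset\mathcal S$ and every ball $U\subset C$ there are $K>0$ and $t_0\in(0,1]$ such that

$$\min_{u\in U}b\big(x+t(u-x)\big)\le b(x)+Kh(t)\qquad(x\in X,\ 0<t\le t_0).\tag{1.3}$$

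Assume the Slater condition. Our main result, Theorem 2.4, states that **IC**($h$) holds exactly when, for every convex $f$, all $(r,\varepsilon)$-minimizers with $(\mu h(r)+\varepsilon)/r\to0$ accumulate only at solutions. We verify the condition in the following cases.

| Constraint functions | Gauge | Requirement besides $\varepsilon/r\to0$ |
|---|---|---|
| locally Lipschitz with **NDC**, each $-g_i$ regular | $t$ | $\mu\to0$ |
| locally Lipschitz with **NDC** | $1$ | $\mu/r\to0$ |
| real analytic | $1$ | $\mu/r\to0$ |
| continuous semialgebraic, $\mathcal S$ dense in $C$ | $\ln(e/t)$ | $\mu\ln(e/r)/r\to0$ |

In each of the last three rows, no gauge of smaller order works for the whole class.

We also prove error bounds with sharp constants. For concave $g_i$, the bound $m\mu$ at a minimizer of $\varphi_\mu$ is classical, and Usmanova et al. [17] give a bound $m\mu\ln(1/\mu)+O(\mu)$ at approximate global minimizers. For polynomial data without convexity, Basu and Mohammad-Nezhad [1] study the existence, limits and Hölder rates of central paths. Those limits need not be minimizers.

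We finish this section with the tools that we need. The Clarke derivative of a locally Lipschitz function $g$ is

$$g^\circ(x,v)=\limsup_{y\to x,\ t\downarrow0}\frac{g(y+tv)-g(y)}t=\max_{\xi\in\partial g(x)}\langle\xi,v\rangle .$$

The function $g$ is *regular* if its one-sided directional derivatives exist and equal $g^\circ$.

**Lemma 1.4** ([4, Chapter 2]). *Let $g,\tilde g$ be locally Lipschitz on an open subset of $\mathbb R^n$.*

(a) *The map $\partial g$ is locally bounded and has closed graph. The set $\partial g(x)$ is the convex hull of all limits of $\nabla g(x_k)$, where $x_k\to x$ through points of differentiability.*

(b) *We have $0\in\partial g(x)$ at a local minimizer $x$. Moreover, $\partial(cg)=c\,\partial g$ for $c\in\mathbb R$, $\partial(g+\tilde g)\subset\partial g+\partial\tilde g$, and $\partial\ln g=\partial g/g$ where $g>0$. For convex $g$, the set $\partial g$ is the usual subdifferential.*

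**Lemma 1.5** ([2, Sections 2.2 and 2.6]). *A function defined by a first-order formula from semialgebraic data is semialgebraic. If $\sigma:(0,1]\to(0,\infty)$ is semialgebraic, then there is $p>0$ such that $\sigma(t)\ge t^p$ for all small $t$.*

## 2. Main result

Throughout this section the $g_i$ are continuous, $C$ is convex and the Slater condition holds. The set $C$ may be unbounded unless we say otherwise. We put $G=\prod_ig_i$, so that $b=-\ln G$ on $C$, with $\ln0=-\infty$.

The first lemma turns **NDC** into a growth estimate, by the usual variational argument for error bounds.

**Lemma 2.1.** *Let $g_i$ be locally Lipschitz and satisfy **NDC**. For every compact $Y\subset C$ there is $c>0$ such that $g_i(y)\ge cs$ whenever $B(y,s)\subset Y$.*

*Proof.* Otherwise there are balls $B(y_k,s_k)\subset Y$ with $g_i(y_k)<s_k/k$. Let $w_k$ minimize $g_i(w)+\|w-y_k\|/k$ over $B(y_k,s_k)$. On the boundary sphere this function is at least $s_k/k$, so $w_k$ is interior to the ball. By Lemma 1.4(b), $\operatorname{dist}(0,\partial g_i(w_k))\le1/k$. Also $0\le g_i(w_k)\le g_i(y_k)\to0$, since the $s_k$ are bounded. An accumulation point $w\in Y$ of $\{w_k\}$ then satisfies $g_i(w)=0$ and $0\in\partial g_i(w)$, contrary to **NDC**. $\square$

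The next two lemmas verify the inward condition.

**Lemma 2.2.** *Condition **IC**($1$) holds if each $g_i$ is of one of the following types, which may depend on $i$:*

(L) *$g_i$ is locally Lipschitz and satisfies **NDC**;*

(F) *$g_i$ is $C^\infty$ and has a nonzero Taylor series at every point of $C$;*

(Q) *$g_i$ is quasiconcave on $C$ and positive on $\operatorname{int}C$.*

By the Slater condition, every $g_i$ that is real analytic on $\mathbb R^n$ is of type (F).

*Proof.* Fix a bounded $X\subset\mathcal S$ and a ball $U=B(z,\rho)\subset C$. Let $Y\subset C$ be the closed convex hull of $X\cup U$, and put $R=\operatorname{diam}Y$ and $U'=B(z,\rho/2)$. For $x\in X$, $u\in U'$ and $t\in(0,1]$, write $y=x+t(u-x)$.

Let $g_i$ be of type (L), with Lipschitz constant $L$ on $Y$. Since $B(y,t\rho/2)\subset Y$, Lemma 2.1 gives $g_i(y)\ge ct\rho/2$. Hence

$$\frac{g_i(x)}{g_i(y)}\le1+\frac{LtR}{g_i(y)}\le1+\frac{2LR}{c\rho}.$$

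If $g_i$ is of type (Q), then $g_i(y)\ge\min\{g_i(x),g_i(u)\}$, so $g_i(x)/g_i(y)\le\max_Yg_i/\min_{U'}g_i$. Both estimates hold for every $u\in U'$.

Let $H$ be the product of the remaining functions, with $H=1$ if there are none. Then $H\ge0$ on $C$. A product of nonzero formal power series is nonzero, so $H$ has a nonzero Taylor series at each point of $Y$. By compactness there are an integer $D$ and $c_1>0$ such that $\sum_{|\alpha|\le D}|\partial^\alpha H|/\alpha!\ge c_1$ on $Y$.

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. The Taylor polynomial

$$P_{x,t}(\xi)=\sum_{|\alpha|\le D}\frac{\partial^\alpha H(x)}{\alpha!}\,t^{|\alpha|}\xi^\alpha$$

satisfies $\|P_{x,t}\|\ge\max\{H(x),c_1t^D\}$. By Taylor's theorem, $|H(y)-P_{x,t}(u-x)|\le K_1t^{D+1}$, with $K_1>0$ independent of $x,u,t$.

The function $(P,x)\mapsto\max_{u\in U'}|P(u-x)|$ is continuous and positive on the compact set $\{P:\deg P\le D,\ \|P\|=1\}\times Y$. Let $c_2>0$ be its minimum. For $t\le c_1c_2/(2K_1)$ we obtain

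$$\max_{u\in U'}H(y)\ge c_2\|P_{x,t}\|-K_1t^{D+1}\ge\frac{c_2}2\|P_{x,t}\|\ge\frac{c_2}2H(x).$$

At a maximizing $u$, the ratio $G(x)/G(y)$ is therefore bounded independently of $x$ and $t$. This is (1.3) with $h=1$. $\square$

**Lemma 2.3.** *If the $g_i$ are semialgebraic and $\mathcal S$ is dense in $C$, then **IC**($h$) holds with $h(t)=\ln(e/t)$.*

*Proof.* Given $X$ and $U$, choose $R$ with $X\subset Y:=C\cap B(0,R)$, and put

$$\sigma(t)=\min_{x\in Y}\max_{u\in U}G\big(x+t(u-x)\big),\qquad0<t\le1.$$

Each ball $x+t(U-x)$ lies in $C$ and hence meets $\mathcal S$. The inner maximum is thus positive, and it is continuous in $x$, so $\sigma(t)>0$. By Lemma 1.5, the left side of (1.3) is at most $p\ln(1/t)$ for small $t$. Since $b$ is bounded below on $Y$, (1.3) follows. $\square$

We now come to the main theorem. Its necessity part uses a minimization over a drop-shaped region, in the spirit of the multidirectional mean value inequality of Clarke and Ledyaev [5]. Here we must also control the radius on which the resulting first-order inequality holds.

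**Theorem 2.4.** *Let the $g_i$ be continuous, let $C$ be convex and let the Slater condition hold. For every gauge $h$ the following are equivalent.*

(a) *Condition **IC**($h$) holds.*

(b) *For every convex $f:\mathbb R^n\to\mathbb R$ and all $\mu_k>0$, $r_k\in(0,1]$, $\varepsilon_k\ge0$ with*

$$\frac{\mu_kh(r_k)+\varepsilon_k}{r_k}\to0,\tag{2.1}$$

*every accumulation point of every sequence of $(r_k,\varepsilon_k)$-minimizers of $\varphi_{\mu_k}$ solves (1.1).*

(c) *Statement (b) holds for linear $f$.*

*Proof.* We use twice the following consequence of the definition of a gauge:

$$h(s)\le(t/s)^Nh(t)\qquad(0<s\le t\le1).\tag{2.2}$$

(a)$\Rightarrow$(b). Let $x_k$ be such minimizers. After passing to a subsequence, assume that $x_k\to\bar x\in C$. Fix a ball $U\subset C$, and take $K,t_0$ from (1.3) for $X=\{x_k\}$. Choose $R\ge1/t_0$ with $\|u-x_k\|\le R$ for all $u\in U$ and all $k$, and put $t_k=r_k/R$.

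There is $u_k\in U$ such that $y_k=x_k+t_k(u_k-x_k)$ satisfies $b(y_k)\le b(x_k)+Kh(t_k)$. Since $y_k\in B(x_k,r_k)$, convexity of $f$ gives

$$t_k\big(f(x_k)-f(u_k)\big)\le f(x_k)-f(y_k)\le K\mu_kh(t_k)+\varepsilon_k .$$

By (2.2),

$$f(x_k)\le\max_Uf+\frac R{r_k}\big(KR^N\mu_kh(r_k)+\varepsilon_k\big).$$

Thus $f(\bar x)\le\max_Uf$. Shrinking $U$ to its center, we get $f(\bar x)\le f(z)$ for every $z\in\operatorname{int}C$. As $\operatorname{int}C$ is dense in $C$, the point $\bar x$ solves (1.1).

The implication (b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Suppose that the condition fails for some $X$ and $U=B(z,\rho)$. For each $k$ there are $x_k\in X$ and $t_k\in(0,1/k]$ such that

$$b\big(x_k+t_k(u-x_k)\big)>b(x_k)+M_k\quad\text{for all }u\in U,\qquad M_k:=k\,h(t_k).\tag{2.3}$$

In particular $x_k\notin U$. We keep the original indices when passing to subsequences. Assume that $x_k\to\bar x$, and write $z-\bar x=\ell e$ with $\|e\|=1$ and $\ell\ge\rho$. For large $k$ we have $B(\ell e,\rho/2)\subset U-x_k$.

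*Step 1: choice of new points.* For $\xi\in\mathbb R^n$ let $\xi'=\xi-\langle\xi,e\rangle e$. Put $\sigma=\rho/4$, $A=(1+\ell+\sigma)/\sigma^2$, and

$$q(\xi)=1+\langle\xi,e\rangle-A\|\xi'\|^2,\qquad\Omega=\{\xi: q(\xi)\ge0,\ \langle\xi,e\rangle\le\ell+\sigma\}.$$

The set $\Omega$ is compact and contains $0$, and $\|\xi'\|\le\sigma$ on $\Omega$. Hence the cap $\{\xi\in\Omega:\langle\xi,e\rangle\ge\ell\}$ lies in $B(\ell e,\rho/2)$.

Let $\xi_k$ minimize over $\Omega$ the lower semicontinuous function

$$F_k(\xi)=b(x_k+t_k\xi)+M_k\,q(\xi)^{-N},$$

which is $+\infty$ where $q=0$. We have $F_k(0)=b(x_k)+M_k$, while by (2.3) the function $F_k$ is strictly larger on the cap. Consequently

$$\langle\xi_k,e\rangle<\ell,\qquad q_k:=q(\xi_k)>0,\qquad y_k:=x_k+t_k\xi_k\in\mathcal S .$$

The numbers $q_k$ are bounded above, and $y_k\to\bar x$.

*Step 2: choice of the objective and the parameters.* The vectors $v_k=\nabla q(\xi_k)=e-2A\xi_k'$ are bounded, so we may assume that $v_k\to v$. Then $\langle v,e\rangle=1$. Put $f=-\langle v,\cdot\rangle$. Since $f(z)=f(\bar x)-\ell$, the point $\bar x$ does not solve (1.1).

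Define

$$\eta_k=k^{-1/(N+2)},\qquad r_k=\eta_kq_kt_k,\qquad\mu_k=\frac{t_kq_k^{N+1}}{NM_k}.$$

For large $k$ we have $r_k\le t_k$, and (2.2) yields

$$\frac{\mu_kh(r_k)}{r_k}\le\frac{q_k^N}{NM_k\eta_k}\cdot\frac{h(t_k)}{(\eta_kq_k)^N}=\frac1{Nk\,\eta_k^{N+1}}=\frac{\eta_k}N\to0.\tag{2.4}$$

*Step 3: the $y_k$ are approximate local minimizers.* Write $y\in B(y_k,r_k)$ as $y=y_k+t_k\zeta$ with $\|\zeta\|\le\eta_kq_k$. Then $q(\xi_k+\zeta)=q_k(1+\tau)$, where

$$\tau=\frac{\langle v_k,\zeta\rangle-A\|\zeta'\|^2}{q_k}=\frac{\langle v_k,\zeta\rangle}{q_k}+O(\eta_k^2)=O(\eta_k).$$

Here and below the constants do not depend on $k$ or $\zeta$. For large $k$ we have $|\tau|\le1/2$ and $\|\zeta\|\le\sigma$, so $\xi_k+\zeta\in\Omega$. The minimality of $\xi_k$ and the expansion $1-(1+\tau)^{-N}=N\tau+O(\tau^2)$ give a constant $K'$ such that

$$\mu_k\big(b(y)-b(y_k)\big)\ge\frac{t_kq_k}N\big(1-(1+\tau)^{-N}\big)\ge\langle v_k,y-y_k\rangle-K'\eta_kr_k .$$

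Adding $f(y)-f(y_k)=-\langle v,y-y_k\rangle$, we see that $y_k$ is an $(r_k,\varepsilon_k)$-minimizer of $\varphi_{\mu_k}$ with

$$\varepsilon_k=\big(\|v_k-v\|+K'\eta_k\big)r_k .$$

Together with (2.4), this gives (2.1). Since $y_k\to\bar x$, statement (c) fails. $\square$

Combining the theorem with Lemmas 2.2 and 2.3 gives the following.

**Corollary 2.5.** *Let $x_k$ be an $(r_k,\varepsilon_k)$-minimizer of $\varphi_{\mu_k}$, where $r_k\in(0,1]$ and $\varepsilon_k/r_k\to0$. Every accumulation point of $\{x_k\}$ solves (1.1) in each of these cases:*

(a) *each $g_i$ is of type* (L), (F) *or* (Q), *and $\mu_k/r_k\to0$;*

(b) *the $g_i$ are semialgebraic, $\mathcal S$ is dense in $C$, and $\mu_k\ln(e/r_k)/r_k\to0$.*

For the gauge $h(t)=t$, rule (2.1) imposes no relation between $r_k$ and $\mu_k$. This case determines when approximate stationary points may be used.

**Theorem 2.6.** *Let the $g_i$ be locally Lipschitz. The following are equivalent.*

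(a) *Condition **IC**($h$) holds with $h(t)=t$.*

(b) *For every $z\in\operatorname{int}C$ and every bounded $X\subset\mathcal S$,*

$$\sup\{\langle v,z-x\rangle: x\in X,\ v\in\partial b(x)\}<\infty .$$

(c) *For every convex $f$, if $\mu_k\to0^+$, $x_k\in\mathcal S$ and $\operatorname{dist}(0,\partial\varphi_{\mu_k}(x_k))\to0$, then every accumulation point of $\{x_k\}$ solves (1.1).*

*These statements hold if each $g_i$ satisfies **NDC** and each $-g_i$ is regular.*

Statement (b) is a weak form of the inequality $\langle\nabla b(x),z-x\rangle\le\vartheta$ satisfied by self-concordant barriers with parameter $\vartheta$ [13].

*Proof.* Suppose that (b) fails. By Lemma 1.4(a), there is a bounded sequence $x_k\in\mathcal S$ at which $v_k=\nabla b(x_k)$ exists and $\langle v_k,z-x_k\rangle\to\infty$. Then $\mu_k:=1/\|v_k\|\to0$. Along a subsequence, $x_k\to\bar x$ and $\mu_kv_k\to v$, where $\|v\|=1$ and $\langle v,z-\bar x\rangle\ge0$.

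Let $f=-\langle v,\cdot\rangle$. For small $s>0$ the point $z+sv$ is feasible and $f(z+sv)<f(\bar x)$. Since $\nabla\varphi_{\mu_k}(x_k)\to0$, statement (c) fails. By differentiability, $x_k$ is also an $(r_k,\varepsilon_k)$-minimizer with $\varepsilon_k=(\|\nabla\varphi_{\mu_k}(x_k)\|+1/k)r_k$, provided $r_k$ is small enough. So (a) fails too, by Theorem 2.4.

Now assume (b). To prove (c), let $x_k\to\bar x$, and choose $p_k\in\partial f(x_k)$ and $v_k\in\partial b(x_k)$ with $p_k+\mu_kv_k\to0$. For $z\in\operatorname{int}C$,

$$f(x_k)-f(z)\le\langle p_k,x_k-z\rangle=\mu_k\langle v_k,z-x_k\rangle+o(1).$$

Thus $f(\bar x)\le f(z)$, and (c) follows.

To prove (a), let $z$ be the center of $U$, and let $K>0$ bound the supremum in (b) for the set $\mathcal S\cap\operatorname{conv}(X\cup\{z\})$. Fix $x\in X$ and put $x_t=x+t(z-x)$. Let $T\le1/2$ be maximal such that $x_t\in\mathcal S$ for $0\le t<T$. On this interval $t\mapsto b(x_t)$ is locally Lipschitz, and almost everywhere its derivative is at most $b^\circ(x_t,z-x_t)/(1-t)\le2K$. Hence $b(x_t)\le b(x)+2Kt$. By lower semicontinuity this also holds at $t=T$. Since $\mathcal S$ is open, $T=1/2$, which proves (a).

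For the last assertion we follow [8, 11]. Let $z\in\operatorname{int}C$ and $\bar x\in C$, and suppose that $g_i(\bar x)=0$. For $\xi\in\partial g_i(\bar x)$ and $y\in C$, regularity of $-g_i$ and convexity of $C$ give

$$\langle\xi,y-\bar x\rangle\ge g_i'(\bar x,y-\bar x)\ge0 .$$

As $\xi\ne0$ and $z$ is interior, $\langle\xi,z-\bar x\rangle>0$. By Lemma 1.4(a), $\langle\xi,z-x\rangle>0$ for all $x$ near $\bar x$ and all $\xi\in\partial g_i(x)$. If instead $g_i(\bar x)>0$, then $\partial g_i/g_i$ is bounded near $\bar x$. Since $\partial b\subset-\sum_i\partial g_i/g_i$ on $\mathcal S$, the bound in (b) holds near each point of $C$. Compactness of the closure of $X$ finishes the proof. $\square$

Next we estimate the error at a single point.

**Theorem 2.7.** *Suppose that the solution set $C^*$ of (1.1) is nonempty. Let $x$ be an $(r,\varepsilon)$-minimizer of $\varphi_\mu$, where $r>0$ is arbitrary, and put $\kappa=\max\{1,\operatorname{dist}(x,C^*)/r\}$.*

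(a) *Let $C$ be compact, let each $g_i$ be locally Lipschitz and satisfy **NDC**, and put $V=\max_Cf-f^*$. There is a constant $K$, depending only on the $g_i$, such that for all $\gamma\in(0,1)$*

$$(1-\gamma)\big(f(x)-f^*\big)\le\kappa\Big[(m-1)\mu\ln\Big(1+\frac V{\kappa\mu}\Big)+\mu\ln\frac K\gamma+\varepsilon\Big].\tag{2.5}$$

(b) *If the $g_i$ are polynomials, $D=\sum_i\deg g_i$ and $\varepsilon=0$, then*

$$f(x)-f^*\le2D\kappa\mu.\tag{2.6}$$

*Proof.* Let $x^*$ be the point of $C^*$ nearest to $x$. We may assume that $\lambda:=\|x^*-x\|>0$.

(a) Let $d$ be the distance to the boundary of $C$, which is a concave function on $C$. Put $R=\operatorname{diam}C$, and fix $z\in C$ with $\rho:=d(z)>0$. Let $L$ be a common Lipschitz constant of the $g_i$ on $C$. By Lemma 2.1 there is $c>0$ with $g_i\ge cd$ on $C$ for all $i$. Put $\theta=\kappa\mu/(\kappa\mu+V)$, $\tau=(1-\gamma)/\kappa$, and

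$$z'=x+\frac\lambda R(z-x),\qquad w=(1-\theta)x^*+\theta z',\qquad y=x+\tau(w-x).$$

These points lie in $C$. We have $\|y-x\|\le\tau\lambda\le r$ and $f(w)\le f^*+\theta V$. Concavity of $d$ gives

$$d(y)\ge\max\{\gamma\,d(x),\ \tau\theta\lambda\rho/R\}.$$

Hence, for every $i$,

$$\frac{g_i(x)}{g_i(y)}\le1+\frac{L\tau\lambda}{c\,d(y)}\le\frac{K_1}\theta,\qquad K_1:=1+\frac{LR}{c\rho}.$$

For one index the factor $1/\theta$ can be avoided. Some $g_j$ vanishes at a boundary point nearest to $x$, so $g_j(x)\le Ld(x)$ and $g_j(x)/g_j(y)\le L/(c\gamma)$. Therefore

$$b(y)-b(x)\le(m-1)\ln\frac{K_1}\theta+\ln\frac L{c\gamma}.$$

From $\varphi_\mu(x)\le\varphi_\mu(y)+\varepsilon$ and convexity of $f$ we get

$$\tau\big(f(x)-f^*\big)\le\tau\theta V+\mu\big(b(y)-b(x)\big)+\varepsilon .$$

Since $\tau\theta V\le\mu$, this gives (2.5) with $K=eLK_1^{m-1}/c$.

(b) We use the maximum principle, as in the theory of weighted and fast decreasing polynomials [15, 16]. Put

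$$A=\frac{f(x)-f^*}{\kappa\mu},\qquad x_s=x+\frac s\kappa(x^*-x),\qquad P(s)=\frac{G(x_s)}{G(x)}.$$

Then $P$ is a real polynomial of degree at most $D$, and $P(0)=1$. For $s\in[0,1]$ we have $x_s\in C\cap B(x,r)$ and $f(x_s)\le f(x)-\mu As$. So $\varphi_\mu(x)\le\varphi_\mu(x_s)$ implies

$$0\le P(s)\le e^{-As}\qquad(0\le s\le1).$$

The function

$$F(\zeta)=\zeta^D\,P\Big(\frac{2-\zeta-\zeta^{-1}}4\Big)\,e^{A(1-\zeta)/2}$$

extends to an entire function that is real on $\mathbb R$, and $F(1)=1$. If $|\zeta|=1$ and $s=(1-\operatorname{Re}\zeta)/2$, then $|F(\zeta)|=P(s)e^{As}\le1$. By the maximum principle $F\le1$ on $[0,1]$, so $F'(1)\ge0$. The argument of $P$ has derivative zero at $\zeta=1$, whence $F'(1)=D-A/2$. Thus $A\le2D$. $\square$

For a global minimizer $x_\mu$ we may take $\varepsilon=0$ and $r$ so large that $\kappa=1$. In case (b) the gap is then at most $2D\mu$. In case (a) we obtain

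$$\limsup_{\mu\to0}\frac{f(x_\mu)-f^*}{\mu\ln(1/\mu)}\le m-1,\tag{2.7}$$

and the gap is $O(\mu)$ if $m=1$. The following examples establish the sharpness claims.

**Example 2.8** (the radius). Return to Example 1.2, with $(m-1)\mu/\delta\le1/2$. We have

$$\varphi_\mu(p_\mu)\le m\mu-m\mu\ln\mu-(m-1)\mu\ln(1/\delta),$$

whereas $\Phi_\mu\ge m\mu-m\mu\ln(m\mu)-\delta r$ for $-r\le x\le0$. Since $p_\mu$ minimizes $\Phi_\mu$ on $\{x\ge0\}$, it is an $(r,0)$-minimizer of $\varphi_\mu$ whenever

$$\delta r/\mu\le(m-1)\ln(1/\delta)-m\ln m.\tag{2.8}$$

For any constant $\Lambda>0$, inequality (2.8) holds with $r=\Lambda\mu$ and a small fixed $\delta$. So Corollary 2.5(a) becomes false with $r_k=\Lambda\mu_k\to0$, however large $\Lambda$ is. By Theorem 2.4, **IC**($h$) fails here for every gauge with $h(t)\to0$.

Next let $r\le1$ and $\Lambda=r/\mu\to\infty$. Take $\delta=\beta\Lambda^{-1}\ln\Lambda$, where $0<\beta<m-1$. Then (2.8) eventually holds, $\mu/\delta\to0$, $\kappa\mu\sim1/\Lambda$ and $V\to1$. Thus

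$$f(p_\mu)-f^*\ge\delta=(\beta+o(1))\,\kappa\mu\ln\Big(1+\frac V{\kappa\mu}\Big),$$

and the coefficient $m-1$ in (2.5) cannot be lowered.

A radius proportional to $\mu$ can also fail when $m=1$. The same rectangle is represented by

$$g=\min\{w,\,1-y,\,1-|x|\},\qquad w=\max\{y,\,2y-|x|\}.$$

Condition **NDC** holds, because subgradients at the origin have second coordinate at least $1$, and $g=g_1$ near every other boundary point. Keep $f=y+\delta x$ and let $\mu\le1/3$. Then $\varphi_\mu(0,\mu)=\mu-\mu\ln(2\mu)$. Where $w=2y-|x|$ we have $f\ge w/2$, so $\varphi_\mu\ge\mu-\mu\ln(2\mu)$. Where $w=y$ and $|x|\le r$ we have $\varphi_\mu\ge\mu-\mu\ln\mu-\delta r$. Hence $(0,\mu)$ is an $(r,0)$-minimizer whenever $\delta r\le\mu\ln2$, and its gap exceeds $\delta$.

**Example 2.9** (equality in (2.7) for a fixed problem). Let $m\ge2$, $s_1=1/4$ and $s_{k+1}=e^{-1/s_k}$. Put

$$T(x)=\sum_k\big(s_k^3-|x-s_k|\big)_+,\qquad\psi(x)=\begin{cases}xe^{-1/x}&\text{if }x>0,\\0&\text{if }x\le0.\end{cases}$$

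The summands of $T$ have disjoint supports, and $T(x)=O(|x|^3)$ at $0$. So $T$ is Lipschitz and directionally differentiable. The function $\psi$ is convex. Keep $g_1$ from Example 1.2, and set

$$g_2=\dots=g_m=y+T(x),\qquad f=y+\psi(x).$$

All hypotheses of Theorem 1.1 hold, and $f^*=0$.

Fix $0<\beta<m-1$, and let $\mu=s_k\psi(s_k)/\beta$ and $\omega=\mu\ln(1/\mu)$. As $k\to\infty$ we have $\ln(1/\mu)\sim1/s_k$ and $\psi(s_k-s_k^3)\sim\psi(s_k)\sim\beta\omega$. Therefore

$$\varphi_\mu(s_k,\mu)\le\mu+\psi(s_k)+\omega+3(m-1)\mu\ln(1/s_k)=(1+\beta+o(1))\,\omega .$$

If $x\le s_k-s_k^3$ and $k$ is large, then $T(x)\le s_{k+1}^3\le\mu$. At such points of $\mathcal S$,

$$\varphi_\mu(x,y)\ge y-m\mu\ln(y+\mu)\ge(m-1)\mu-m\mu\ln(m\mu)=(m+o(1))\,\omega .$$

Since $1+\beta<m$, every global minimizer has $x>s_k-s_k^3$ for large $k$, and so has gap at least $(\beta+o(1))\omega$. The problem does not depend on $\beta$, so equality holds in (2.7).

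**Example 2.10** (the gauges for degenerate constraints). Each of the following two functions represents the half-plane $\{y\ge0\}$, with $\mathcal S=\{y>0\}$.

First let $g=y(x^2+y^2)$. Take $p=t(1,\frac1{10})$ and $U=B((-1,\frac1{10}),\frac1{10})$. Then $g(p)\ge t^3/10$. Every point of $p+t(U-p)$ has norm at most $t(\frac3{10}+O(t))$, so $g\le(\frac{27}{1000}+O(t))t^3$ there. For small $t$, the function $b$ thus exceeds $b(p)+\ln3$ on this ball. Hence **IC**($h$) fails whenever $h(t)\to0$.

Next let $g=y|y|+(y-|x|)_+$, which is locally Lipschitz and semialgebraic. Take $p=(0,t)$ and $U=B((5,1),1)$. Then $g(p)\ge t$. On $p+t(U-p)$ we have $x\ge4t$ and $0\le y\le3t$, so $g\le9t^2$. Hence **IC**($h$) fails whenever $h(t)=o(\ln(1/t))$. In particular, **NDC** cannot be omitted from type (L).

**Example 2.11** (the constant $2$). We use a standard construction from potential theory [15, 16]. Let $\nu$ be the image of the probability measure $\pi^{-1}(1-\cos\theta)\,d\theta$ on $[0,\pi]$ under $\theta\mapsto\cos\theta$. The Fourier expansion

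$$\ln|\cos\alpha-\cos\theta|=-\ln2-2\sum_{j\ge1}\frac{\cos j\alpha\,\cos j\theta}j$$

gives $\int\ln|x-s|\,d\nu(s)=x-\ln2$ for $x\in[-1,1]$. Choose monic polynomials $W_k$ of degree $k$, with all zeros in $[-1,1]$, whose normalized zero counting measures converge weakly to $\nu$. For $0<\beta<1$ put

$$g(x)=(1-x^2)W_k(x)^2,\qquad f(x)=x,\qquad\mu=\frac1{2k\beta}.$$

Then $C=[-1,1]$ and $D=2k+2$. A global minimizer $x_k$ of $\varphi_\mu$ maximizes $u_k(x)=(2k)^{-1}\ln g(x)-\beta x$ on $C$.

Suppose that $x_k\to\bar x$ along a subsequence. The kernel $\ln|x-s|$ is a decreasing limit of continuous kernels, so

$$\limsup u_k(x_k)\le(1-\beta)\bar x-\ln2 .$$

On the other hand, $u_k(x_k)$ is at least the mean of $u_k$ over $[1-\eta,1]$, for any $\eta\in(0,1)$. Since $s\mapsto\int_{1-\eta}^1\ln|x-s|\,dx$ is continuous, this mean tends to $(1-\beta)(1-\eta/2)-\ln2$. Letting $\eta\to0$ gives $\bar x=1$.

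Thus $f(x_k)-f^*\to2$, while $D\mu\to1/\beta$. As $\beta$ can be arbitrarily close to $1$, no absolute constant smaller than $2$ is valid in (2.6).

**Remark 2.12.** (a) Theorem 1.1 follows from Corollary 2.5(a) with $r_k=1$ and $\varepsilon_k=0$. The corollary needs neither compactness nor directional differentiability, admits degenerate constraints of types (F) and (Q), and replaces global minimization by inexact minimization over shrinking balls. Under the hypotheses of Theorem 1.1 itself, (2.7) gives the exact worst-case rate for $m\ge2$.

(b) Functions of class $C^1$ and their negatives are regular. So Theorem 2.6 contains the results of [7, 11] on the optimality of accumulation points.

(c) If all constraints are of type (L) or (Q), finitely many comparisons suffice in Corollary 2.5(a). Let $E_k\subset B(0,1)$ be finite sets that converge to $B(0,1)$ in the Hausdorff distance. It is enough that

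$$\varphi_{\mu_k}(x_k)\le\varphi_{\mu_k}(x_k+r_kv)+\varepsilon_k\qquad\text{for all }v\in E_k .$$

Indeed, every $u\in U'$ works in the proof of Lemma 2.2. In the proof of Theorem 2.4 we can therefore take $u_k\in U'\cap(x_k+RE_k)$, and this set is nonempty for large $k$. If $C$ is compact and $\varepsilon_k>0$, such an $x_k$ is reached from any point of $\mathcal S$ in finitely many moves. As in [3], one moves to a point violating the inequality for as long as there is one. This stops because $\varphi_{\mu_k}$ is bounded below.

(d) It is asked in [14] whether a condition weaker than Slater's could still give a barrier with a minimizer in $\operatorname{int}C$. Under **NDC**, Lemma 2.1 shows that $\mathcal S=\operatorname{int}C$. In that setting the Slater condition is therefore equivalent to the existence of an interior point, and cannot be weakened.

## 3. Conclusion

For continuous representations of a convex set that satisfy the Slater condition, we have shown that **IC**($h$) is necessary and sufficient for the barrier method with rule (2.1) to have only optimal accumulation points, for every convex objective. For nondegenerate Lipschitz constraints, local minimizers can lead to a nonoptimal point, but minimization over balls with $r/\mu\to\infty$ prevents this. The same radius suffices for analytic constraints, however degenerate. The error bounds for nondegenerate Lipschitz constraints on compact sets and for polynomial constraints have optimal leading constants.

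The necessity proof uses a tolerance $\varepsilon_k=o(r_k)$. We have not characterized the representations for which the method works when only exact minimizers over balls, with $\varepsilon_k=0$, are admitted. Condition **IC**($h$) remains sufficient in that case, and we leave the corresponding characterization open.
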